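\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cp}{\leq_{\mathrm{cp}}}
\begin{document}

\title{\textbf{Quantum broadcast channels beyond the Hadamard class}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Das, and Wilde found single-letter formulas for three capacity regions of a Hadamard broadcast channel, an isometric channel whose weaker output has a separable Choi operator. We relax this hypothesis by a factor independent of all dimensions. Call a finite-dimensional broadcast channel $\kappa$-Hadamard if the Choi operator of the channel complementary to the stronger receiver is a sum of terms, each lying between a positive product operator and $\kappa$ times that operator. The case $\kappa=1$ is separability. For every $\sqrt3$-Hadamard channel we give a single-letter region for four simultaneous rates: bits to the weaker receiver, and net bits, qubits, and ebits with the stronger receiver. The three earlier formulas follow. We also determine the classical capacity region, with a common message, of a product of two isometric $\sqrt3$-Hadamard channels that favor opposite receivers. Such a product is in general not degraded. The key step is to construct a measurement of the stronger receiver's system that is at least as informative as the complementary output, even when it cannot simulate that output. Our results cover a Haar-random isometry $A\to BC$ with $|B|\geq54|A||C|$, with probability tending to one as $|B|\to\infty$. For real isometries with $|C|^2\leq|A|\leq|B|$, this condition is optimal up to a constant factor. The formula also fails for some finite $\kappa$.
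\end{abstract}

\section{Introduction}

In a broadcast channel, one sender addresses several receivers at once. Superposition coding \cite{C72} is optimal for classical degraded broadcast channels, and El Gamal \cite{EG80} solved products of two such channels that are degraded in opposite directions.

Much less is known in the quantum case. Superposition coding remains available \cite{YHD,SW}, but the classical converse puts earlier channel outputs into an auxiliary variable, and these outputs are now quantum. Wang, Das, and Wilde \cite{WDW} overcame this for Hadamard broadcast channels. There the stronger receiver, Bob, can measure his system and prepare the output of the weaker receiver, Charlie, from the outcome. The outcome then serves as the auxiliary variable. They obtained the classical, classical--quantum, and partially entanglement-assisted capacity regions. Later single-letter results concern the quantum-limited amplifier \cite{QW}, which is Hadamard; conferencing receivers, the stronger of whom has a classical output \cite{PDB}; and the pure-loss bosonic channel \cite{EPNI}. With one receiver, the trade-off between bits, qubits, and ebits is single-letter for Hadamard channels \cite{BHTW,WH}.

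In this paper, we remove the requirement that Charlie's channel break entanglement.
\begin{enumerate}
\item For every $\sqrt3$-Hadamard broadcast channel, isometric or not, we determine a four-dimensional capacity region (Theorem~\ref{thm:main}). The three theorems of \cite{WDW} concern isometric $1$-Hadamard channels, and they extend unchanged (Corollary~\ref{cor:three}).
\item We prove a quantum version of El Gamal's theorem for two isometric $\sqrt3$-Hadamard channels that favor opposite receivers (Theorem~\ref{thm:product}).
\end{enumerate}
To our knowledge, both regions are new even for $\kappa=1$. The gain from $1$ to $\sqrt3$ is large in high dimension. When $|A|=|C|=d$, a random complex isometry is typically not Hadamard until $|B|$ is of order at least $d^3$, while our theorems apply from $|B|=54d^2$. We also cover depolarizing channels to Charlie with parameter up to order $d^{-1/2}$, where the Hadamard limit is $1/(d+1)$.

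We keep the idea from \cite{WDW} of conditioning on a measurement outcome, but replace simulation by a comparison of relative entropies. Such ``less noisy'' orders are studied in \cite{Wat,HRS,BGSW,Hir}, where they yield single-letter quantum and private capacities. Recent work proves additivity of the Holevo information for qubit-input channels \cite{Qubit} and for low-noise channels \cite{Low}; the latter also compares mutual information with measured correlations. The quantum capacity is single-letter for noise below a dimension-dependent threshold \cite{LowQ}. These results each treat a single rate. Our main new ingredient is the measurement in Theorem~\ref{thm:sep}. Its analysis uses Kosaki's variational formula \cite{Kos} and a row and column moment estimate in the style of Haagerup and Musat \cite{HM}.

Section~\ref{sec:class} defines the channels and constructs the measurement. Sections~\ref{sec:dyn} and~\ref{sec:prod} each define a task, give an achievable region, and prove the converse. Section~\ref{sec:ex} contains examples and limitations, and Section~\ref{sec:end} lists open questions. All systems are finite-dimensional. We use the notation and standard entropy inequalities of \cite{Wbook}.

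\section{$\kappa$-Hadamard quantum broadcast channels}\label{sec:class}

Let $\cN_{A\to BC}$ be a broadcast channel with isometric extension $V_{A\to BF}$. Here $F$ consists of $C$ and the environment, so that $F=C$ for an isometric channel. Write $\cN_B$, $\cN_C$, and $\cN_F$ for the reduced channels. We call $\cN$ \emph{degradable} if $\cN_F=\mathcal D\circ\cN_B$ for some channel $\mathcal D$.

Write $\Lambda\cp\Lambda'$ if $\Lambda'-\Lambda$ is completely positive. A map $\Lambda$ from $A$ to $F$ is \emph{$\kappa$-flat} if, for some operator $P\geq0$ and state $\sigma$,
\begin{equation}\label{eq:flat}
\cR\cp\Lambda\cp\kappa\cR,\qquad \cR(\rho)\equiv\Tr(P\rho)\,\sigma .
\end{equation}
We call $\cN$ \emph{$\kappa$-Hadamard} if $\cN_F$ is a finite sum of $\kappa$-flat maps. For $\kappa=1$ this says that $\cN_F$ is entanglement-breaking. So the channels of \cite{WDW} are the isometric $1$-Hadamard channels, up to an isometry on $B$.

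We call $\cN$ \emph{classically separated} if there is a measurement on $B$, with finite outcome $Y$, whose induced channel $\cM_{A\to Y}$ satisfies
\begin{equation}\label{eq:order}
D\big((\id_U\otimes\cN_F)(\rho)\,\|\,(\id_U\otimes\cN_F)(\tau)\big)\leq
D\big((\id_U\otimes\cM)(\rho)\,\|\,(\id_U\otimes\cM)(\tau)\big)
\end{equation}
for all systems $U$ and all states $\rho_{UA},\tau_{UA}$. This property passes to tensor products: replace one factor at a time and absorb the others into $U$. Choosing $\tau$ to be the product of the marginals of $\rho$, and using data processing, we get
\begin{equation}\label{eq:chain}
H(U|C^n)\geq H(U|F^n)\geq H(U|Y^n)\geq H(U|B^n)
\end{equation}
for every input $\rho_{UA^n}$. The same holds with further classical conditioning.

\begin{theorem}\label{thm:sep}
Every $\sqrt3$-Hadamard broadcast channel is classically separated and degradable.
\end{theorem}

\subsection{A criterion in terms of estimators}

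Let $\Lambda$ be a completely positive map from $A$ to $F$, and let $\{M_y\}$ be positive operators on $A$. An \emph{estimator} assigns to each operator $O$ on $F$ a complex function $f_O(y)$, linearly in $O$, such that
\begin{equation}\label{eq:first}
f_I=1,\qquad f_{O^\dagger}=\overline{f_O},\qquad \sum_yf_O(y)M_y=\Lambda^\dagger(O).
\end{equation}
It is \emph{contractive} if, for all finite families of operators $O_j$ on $F$ and vectors $\xi_j$ in $A$,
\begin{equation}\label{eq:second}
\sum_y\Big\|\sum_jf_{O_j}(y)\sqrt{M_y}\,\xi_j\Big\|^2\leq\sum_{i,j}\langle\xi_i|\Lambda^\dagger(O_i^\dagger O_j)|\xi_j\rangle .
\end{equation}
By \eqref{eq:first}, the form $\Lambda^\dagger(O^\dagger O')-\sum_y\overline{f_O(y)}f_{O'}(y)M_y$ vanishes if $O=I$ or $O'=I$. When checking \eqref{eq:second}, we may therefore shift each $O_j$ by a multiple of $I$.

\begin{lemma}\label{lem:est}
If $\cN_F$ has a contractive estimator for a POVM $\{M_y\}$, then \eqref{eq:order} holds for the corresponding measurement channel $\cM$.
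\end{lemma}

\begin{proof}
For states $\rho=\sum_ir_i|u_i\rangle\langle u_i|$ and $\tau=\sum_js_j|v_j\rangle\langle v_j|$ and for $t>0$, define
\[
m_t(\rho,\tau)\equiv\min_O\big\{\Tr[\rho(I-O)^\dagger(I-O)]+t^{-1}\Tr[\tau OO^\dagger]\big\}
=\sum_{i,j:\,r_i>0}|\langle v_j|u_i\rangle|^2\frac{r_is_j}{tr_i+s_j}.
\]
The equality follows by minimizing over each entry $\langle v_j|O|u_i\rangle$. Integrating term by term gives Kosaki's formula \cite{Kos},
\begin{equation}\label{eq:kos}
(\ln2)\,D(\rho\|\tau)=\int_0^\infty\Big(\frac1{1+t}-m_t(\rho,\tau)\Big)\frac{dt}{t},
\end{equation}
where both sides may be $+\infty$.

Define a linear map $\mathcal T$ by $\mathcal T(X_U\otimes O_F)=X_U\otimes\sum_yf_O(y)|y\rangle\langle y|$. It preserves the identity and adjoints. For every operator $O$ on $UF$,
\[
(\id\otimes\cM^\dagger)\big(\mathcal T(O)^\dagger\mathcal T(O)\big)\leq(\id\otimes\cN_F^\dagger)(O^\dagger O).
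\]
To check this on a vector $\zeta$, write $O=\sum_jX_j\otimes O_j$, apply \eqref{eq:second} with $\xi_j=(\langle u|X_j\otimes I)\zeta$, and sum over a basis $|u\rangle$ of $U$.

Now apply this inequality to $I-O$ and to $O^\dagger$. It shows that $\mathcal T(O)$ gives a value in the minimization for the outputs of $\id\otimes\cM$ that is at most the value of $O$ for the outputs of $\id\otimes\cN_F$. So $m_t$ is no larger for the former pair of states, and \eqref{eq:kos} gives \eqref{eq:order}.
\end{proof}

\subsection{Construction of the measurement}

\begin{lemma}\label{lem:flat}
Let $\Lambda$ satisfy \eqref{eq:flat} with $\kappa=\sqrt3$. There are finitely many operators $M_z\geq0$ with $\sum_zM_z\leq P$ such that $\Lambda$ has a contractive estimator for the family consisting of the $M_z$ and $M_\perp\equiv\Lambda^\dagger(I)-\sum_zM_z$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_1\geq\sigma_2\geq\cdots$. The operator $\sum_{a,b}|a\rangle\langle b|\otimes\Lambda^\dagger(|a\rangle\langle b|)$ lies between $\sigma\otimes P$ and $\kappa\,\sigma\otimes P$. Hence it equals
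\[
(\sqrt\sigma\otimes\sqrt P)\big(\tfrac{\kappa+1}2I+D\big)(\sqrt\sigma\otimes\sqrt P),\qquad D=D^\dagger,\qquad\|D\|\leq\delta\equiv\tfrac{\sqrt3-1}2 .
\]
Write $D=\sum_{a,b}|a\rangle\langle b|\otimes D_{ab}$. If $\Tr(\sigma O)=0$, then
\begin{equation}\label{eq:adj}
\Lambda^\dagger(O)=\sqrt P\Big(\sum_{a,b}O_{ab}\sqrt{\sigma_a\sigma_b}\,D_{ab}\Big)\sqrt P .
\end{equation}
The diagonal blocks of $D^2$ have norm at most $\delta^2$, and so
\begin{equation}\label{eq:rowcol}
\sum_{a,b}\sigma_bD_{ab}^\dagger D_{ab}\leq\delta^2I,\qquad\sum_{a,b}\sigma_aD_{ab}D_{ab}^\dagger\leq\delta^2I .
\end{equation}

\emph{The measurement.} Let $z$ be a random Hermitian matrix, with distribution $q$, whose entries $z_{ab}$ for $a\geq b$ are independent. Take $z_{aa}$ uniform on $\{\pm1\}$, and $z_{ab}$ uniform on $\{\pm1,\pm i\}$ for $a>b$. The entries, over all ordered pairs $(a,b)$, are orthonormal random variables. Moments of odd total degree vanish. Put $\theta_{aa}=1/2$ and $\theta_{ab}=1$ for $a>b$. With $u=1/\sqrt3$ and $s=\sqrt u/\delta$, define
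\[
L(z)\equiv\sum_{a\geq b}\theta_{ab}\sqrt{\sigma_b}\,\overline{z_{ab}}\,D_{ab},\qquad X(z)\equiv I+sL(z),\qquad
M_z\equiv\frac{q(z)}{1+u}\sqrt P\,X(z)^\dagger X(z)\sqrt P .
\]
By \eqref{eq:rowcol}, $\EE X^\dagger X=I+s^2\EE L^\dagger L\leq(1+u)I$. Thus $\sum_zM_z\leq P\leq\Lambda^\dagger(I)$. Moreover,
\begin{equation}\label{eq:linear}
\EE\big[z_{ab}X^\dagger X\big]=s\sqrt{\max(\sigma_a,\sigma_b)}\,D_{ab}.
\end{equation}
Indeed, only $s(L+L^\dagger)$ contributes. For $a>b$ the contribution comes from $L$, for $a<b$ it comes from $L^\dagger$, and for $a=b$ each gives one half.

\emph{The estimator.} Set $f_I=1$. For $O$ with $\Tr(\sigma O)=0$, set
\[
f_O(z)\equiv\frac{1+u}{s}\sum_{a,b}O_{ab}\sqrt{\min(\sigma_a,\sigma_b)}\,z_{ab},\qquad f_O(\perp)\equiv0,
\]
and extend linearly. Then \eqref{eq:first} follows from \eqref{eq:adj} and \eqref{eq:linear}.

\emph{Contractivity.} We may assume that $\Tr(\sigma O_j)=0$ for all $j$. Define
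\[
\xi_{ab}\equiv\sum_j(O_j)_{ab}\sqrt P\,\xi_j,\qquad
S\equiv\sum_{a,b}\sigma_b\|\xi_{ab}\|^2,\qquad
\eta(z)\equiv\sum_{a,b}\sqrt{\min(\sigma_a,\sigma_b)}\,z_{ab}\,\xi_{ab}.
\]
Since $\cR\cp\Lambda$, the right side of \eqref{eq:second} is at least $\sum_{i,j}\Tr(\sigma O_i^\dagger O_j)\langle\xi_i|P|\xi_j\rangle=S$. The left side equals
\begin{equation}\label{eq:lhs}
\frac{1+u}{s^2}\,\EE\|X\eta\|^2=\frac{1+u}{s^2}\big(\EE\|\eta\|^2+s^2\EE\|L\eta\|^2\big),
\end{equation}
because the cross terms have degree three. Orthonormality gives $\EE\|\eta\|^2\leq S$.

For $e=(a,b)$ with $a\geq b$, let $L_e$ and $\eta_e$ be the parts of $L$ and $\eta$ that depend on $z_{ab}$. They have mean zero. Each $L_e^\dagger L_e$ is deterministic, and $\sum_eL_e^\dagger L_e\leq\delta^2I$. Put
\[
\mu\equiv\sum_e\EE L_e\eta_e=\sum_{a\geq b}\big(\theta_{ab}\sqrt{\sigma_a}D_{ab}\big)\big(\sqrt{\sigma_b}\,\xi_{ab}\big).
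\]
The Cauchy--Schwarz inequality and the second bound in \eqref{eq:rowcol} give $\|\mu\|^2\leq\delta^2S$. Now expand
\[
L\eta=\mu+\sum_e(L_e\eta_e-\EE L_e\eta_e)+\sum_{\{e,e'\}:\,e\neq e'}(L_e\eta_{e'}+L_{e'}\eta_e).
\]
By independence, the displayed summands are mutually orthogonal in mean square. Therefore
\[
\EE\|L\eta\|^2\leq\|\mu\|^2+2\sum_{e,e'}\EE\|L_e\eta_{e'}\|^2\leq\delta^2S+2\delta^2\EE\|\eta\|^2\leq3\delta^2S .
\]
So \eqref{eq:lhs} is at most $u^{-1}(1+u)(1+3u)\,\delta^2S=(1+\sqrt3)^2\delta^2S=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Two dilations of $\cN_F$ differ by a partial isometry on the complementary system. From $B$, Bob can therefore produce the complementary system of any dilation of $\cN_F$. In particular, if $\cN_F=\sum_y\Lambda_y$ with each $\Lambda_y$ completely positive, he can measure a flag recording $y$. The induced POVM on $A$ is $\{\Lambda_y^\dagger(I)\}$.

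Write $\cN_F=\sum_x\Lambda_x$, where $\Lambda_x$ is $\sqrt3$-flat with data $P_x,\sigma_x,\cR_x$. Apply Lemma~\ref{lem:flat} to each $\Lambda_x$, and define
\[
\Lambda_{x,z}(\rho)\equiv\Tr(M_{x,z}\rho)\,\sigma_x,\qquad\Lambda_{x,\perp}\equiv\Lambda_x-\sum_z\Lambda_{x,z}.
\]
The last map is completely positive because $\sum_z\Lambda_{x,z}\cp\cR_x$. So Bob can realize the POVM $\{M_{x,z},M_{x,\perp}\}_{x,z}$. Summing \eqref{eq:first} and \eqref{eq:second} over $x$ gives a contractive estimator for $\cN_F$. Lemma~\ref{lem:est} shows that $\cN$ is classically separated.

For degradability, put $\Lambda_x'\equiv\Lambda_x-\cR_x$. Since $\kappa\leq2$, we have $P_x'\equiv\Lambda_x'^\dagger(I)\leq P_x$. Use a dilation that flags the terms $\cR_x$ and $\Lambda'_x$, and that leaves $\sqrt{P_x}\rho\sqrt{P_x}$ with Bob in the branch $\cR_x$. In that branch he applies the trace-nonincreasing map $\Lambda_x'(P_x^{-1/2}\cdot P_x^{-1/2})$, with the inverse taken on the support, and prepares $\sigma_x$ if it fails. In the branch $\Lambda_x'$ he prepares $\sigma_x$. The two branches together give
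\[
\Lambda_x'(\rho)+\Tr[(P_x-P_x')\rho]\sigma_x+\Tr[P_x'\rho]\sigma_x=\Lambda_x(\rho).\qedhere
\]
\end{proof}

\subsection{Reduction to one channel use}

The next lemma is the conditioning argument of \cite{WDW}, with \eqref{eq:chain} in place of simulation.

\begin{lemma}\label{lem:single}
Let $\cN$ be classically separated. For every ensemble on $A^n$ with classical labels $W,Z$, there is an ensemble on $A$ with classical labels $\overline W,Z$ such that
\begin{gather*}
H(B^n)\leq nH(B),\qquad H(C^n)\leq nH(C),\qquad H(B^n|W)\leq nH(B|\overline W),\\
H(B^n|WZ)\leq nH(B|\overline WZ),\qquad H(B^n|F^nWZ)\leq nH(B|F\overline WZ),\\
H(C^n|W)\geq nH(C|\overline W),\qquad H(F^n|WZ)\geq nH(F|\overline WZ).
\end{gather*}
\end{lemma}

\begin{proof}
Choose $i$ uniformly in $\{1,\dots,n\}$ and put $\overline W=(W,Y^{i-1},i)$. Take the states of $A_i$ conditioned on $\overline W$ and $Z$. The first two bounds follow from subadditivity and concavity. For the others, apply the chain rule. Since $Y^{i-1}$ is obtained from $B^{i-1}$, we have
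\[
H(B_i|B^{i-1}W)\leq H(B_i|Y^{i-1}W),\qquad H(B_i|B^{i-1}F^nWZ)\leq H(B_i|Y^{i-1}F_iWZ),
\]
and the first of these also holds with $WZ$ in place of $W$. Finally, \eqref{eq:chain} with $U=C_i$ and $U=F_i$ gives
\[
H(C_i|C^{i-1}W)\geq H(C_i|Y^{i-1}W),\qquad H(F_i|F^{i-1}WZ)\geq H(F_i|Y^{i-1}WZ).
\]
Summing over $i$ completes the proof.
\end{proof}

\section{Dynamic capacity region of a $\sqrt3$-Hadamard broadcast channel}\label{sec:dyn}

\subsection{Definition of the dynamic capacity region}

We add a message for Charlie to the task of \cite{WH}. Alice has independent uniform messages $M$ for Charlie and $K$ for Bob. She holds a system $S'$ that is maximally entangled with a reference $S$, and she shares a pure state $\Psi_{T'T}$ with Bob. Depending on the messages, she applies a channel $S'T'\to A^nLGJ$. She sends $A^n$ through $\cN^{\otimes n}$, gives the classical register $L$ and the quantum register $G$ to Bob noiselessly, and keeps $J$. Bob maps $B^nLGT$ to $\hat K\hat S\hat J$, and Charlie measures $C^n$ to obtain $\hat M$.

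The error is the trace distance from the ideal state $\overline\Phi_{M\hat M}\otimes\overline\Phi_{K\hat K}\otimes\Phi_{S\hat S}\otimes\Phi_{J\hat J}$, where $\overline\Phi$ is maximally correlated and $\Phi$ is maximally entangled. The net rates are given by
\[
nR_C=\log|M|,\quad nR_B=\log\frac{|K|}{|L|},\quad nQ=\log\frac{|S|}{|G|},\quad nE=\log|J|-H(T)_\Psi .
\]
A negative rate means that the resource is consumed. A quadruple with $R_C\geq0$ is achievable if some sequence of codes, with vanishing error and $\log(|M||K||S||J|)=O(n)$, attains at least these rates asymptotically. The \emph{dynamic capacity region} is the closure of the set of achievable quadruples.

\subsection{Achievable rate region for an arbitrary quantum broadcast channel}

We use two published coding results.

\emph{Superposition codes} \cite[proof of Theorem~1]{SW}. Fix $p(w,z)$ and a channel $(w,z)\mapsto\rho_B^{wz}$. Draw $2^{nR'}$ sequences $w^n$ i.i.d., and for each of them draw $2^{nR''}$ sequences $z^n$ conditionally i.i.d. The receiver can decode the first index with vanishing expected error if $R'<I(W;B)$. He can decode both indices if $R''<I(Z;B|W)$ and $R'+R''<I(WZ;B)$. An index of rate zero is simply omitted.

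\emph{Random father codes} \cite[Section~VI]{HW}. Fix a pure state $\varphi_{RA}$ and $\varepsilon,\delta>0$. For large $m$ there is a random entanglement-assisted code for $\cN_B^{\otimes m}$ that transmits qubits at rate at least $\frac12I(R;B)-\delta$, consumes ebits at rate at most $\frac12I(R;F)+\delta$, and has expected error at most $\varepsilon$. Its channel input for a maximally mixed message, averaged over the code, is within trace distance $\varepsilon$ of $\varphi_A^{\otimes m}$.

Information quantities below refer to the output of the channel on a state
\begin{equation}\label{eq:ens}
\sum_{w,z}p(w,z)\,|w\rangle\langle w|_W\otimes|z\rangle\langle z|_Z\otimes\varphi_{RA}^{wz},\qquad\varphi_{RA}^{wz}\text{ pure}.
\end{equation}

\begin{theorem}\label{thm:ach}
For any broadcast channel and any state \eqref{eq:ens}, a quadruple lies in the dynamic capacity region if $0\leq R_C\leq\min\{I(W;B),I(W;C)\}$ and
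\begin{align}
R_B+2Q&\leq I(ZR;B|W),\label{eq:r1}\\
Q+E&\leq I(R\rangle BWZ),\label{eq:r2}\\
R_B+Q+E&\leq I(Z;B|W)+I(R\rangle BWZ).\label{eq:r3}
\end{align}
\end{theorem}

\begin{proof}
We place father codes on top of a classical code, as in \cite{HW}. Draw a superposition code for the inputs $\varphi_A^{wz}$, with rates just below $\min\{I(W;B),I(W;C)\}$ and $I(Z;B|W)$. Charlie can decode the first index, and Bob can decode both.

For each letter $x=(w,z)$ of positive probability, independently draw a father code for $\varphi^x$ of length $m_x=\lfloor n(p(x)-\delta)\rfloor$. With probability tending to one, the transmitted codeword contains every $x$ at least $m_x$ times. In that case Alice uses the father code for $x$ on the first $m_x$ positions carrying $x$. In all remaining positions, and in all positions of any other codeword, she sends $\varphi_A^x$.

Averaged over the father codes, her input is within $|W||Z|\varepsilon$ of the product codeword. The classical decoders do not depend on the father codes, so their expected errors increase by at most this amount. By the gentle measurement lemma, Bob can decode both indices while barely disturbing the joint state with the reference and his ebits. He then knows the positions of the father codes and decodes them. The expected total error can be made arbitrarily small, so some fixed choice of all the codes works. This attains
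\[
(R_B,Q,E)=\big(I(Z;B|W),\ \tfrac12I(R;B|WZ),\ -\tfrac12I(R;F|WZ)\big),
\]
where \eqref{eq:r1}--\eqref{eq:r3} are equalities.

Entanglement distribution, superdense coding, and teleportation add nonnegative multiples of $(0,-1,1)$, $(2,-1,-1)$, and $(-2,1,-1)$. These lower the left side of \eqref{eq:r1}, \eqref{eq:r2}, and \eqref{eq:r3}, respectively, and each leaves the other two unchanged. So they reach every point in the stated region.
\end{proof}

\subsection{Dynamic capacity of a $\sqrt3$-Hadamard broadcast channel}

\begin{theorem}\label{thm:main}
Let $\cN$ be $\sqrt3$-Hadamard or, more generally, classically separated. Its dynamic capacity region consists of the quadruples that satisfy
\begin{equation}\label{eq:r0}
0\leq R_C\leq I(W;C)
\end{equation}
and \eqref{eq:r1}--\eqref{eq:r3} for some state \eqref{eq:ens}. It suffices to take $|W|\leq|A|^2+4$, $|Z|\leq|A|^2+3$, and $|R|=|A|$.
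\end{theorem}

\begin{proof}
By \eqref{eq:chain}, $I(W;C)\leq I(W;B)$. So Theorem~\ref{thm:ach} gives achievability.

Since $RBF$ is pure given $WZ$, the right sides of \eqref{eq:r1}--\eqref{eq:r3} equal, in order,
\begin{equation}\label{eq:ent}
H(B|W)+H(B|FWZ),\qquad H(B|WZ)-H(F|WZ),\qquad H(B|W)-H(F|WZ).
\end{equation}
They depend only on the ensemble on $A$, so $|R|=|A|$ suffices. For each $w$, Carath\'eodory's theorem lets us keep $|A|^2+3$ values of $z$ while preserving the average input and the averages of $H(B)$, $H(F)$, and $H(BF)$. We can then keep $|A|^2+4$ values of $w$ while preserving the overall average input, $H(C|W)$, and the three quantities in \eqref{eq:ent}. Thus the ensembles can be taken from a compact set.

For the converse, consider a sequence of codes with vanishing error. We first derive multi-letter bounds, along the lines of \cite{WH}. Let $O$ label the Kraus operators of the encoder, and put
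\[
W=M,\qquad Z=(K,L,O),\qquad R=SJGT.
\]
Given $W$ and $Z$, the state of $RA^n$ is pure. Fano's inequality gives $nR_C\leq I(W;C^n)+o(n)$.

Continuity of conditional entropy, data processing, and $I(KS;TM)=0$ give
\begin{align*}
\log|K|+2\log|S|-o(n)&\leq I(KS;B^nLG|TM)\\
&=I(KS;L|TM)+I(KS;B^n|LTM)+I(KS;G|B^nLTM)\\
&\leq\log|L|+I(ZR;B^n|W)+2\log|G|.
\end{align*}
This is \eqref{eq:r1} for $n$ channel uses, up to $o(n)$. In the same way,
\begin{align}
\log(|S||J|)-o(n)&\leq I(SJ\rangle B^nGTWZ)=H(B^nGT|WZ)-H(F^n|WZ),\label{eq:c2}\\
\log|K|-o(n)&\leq I(K;B^nLGT|M)\leq\log|L|+H(B^nGT|W)-H(B^nGT|WZ).\label{eq:c3}
\end{align}
Subadditivity gives $H(B^nGT|W)\leq H(B^n|W)+\log|G|+H(T)_\Psi$, and likewise with $WZ$ in place of $W$. Applying this to \eqref{eq:c2}, and to the sum of \eqref{eq:c2} and \eqref{eq:c3}, we obtain
\begin{align*}
n(Q+E)&\leq H(B^n|WZ)-H(F^n|WZ)+o(n),\\
n(R_B+Q+E)&\leq H(B^n|W)-H(F^n|WZ)+o(n).
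\end{align*}

Lemma~\ref{lem:single} now bounds $I(W;C^n)$ and the three $n$-letter versions of \eqref{eq:ent} by $n$ times their single-letter versions, for one common ensemble. Divide by $n$ and pass to a convergent subsequence of ensembles.
\end{proof}

\begin{corollary}\label{cor:three}
Let $\cN$ be $\sqrt3$-Hadamard or, more generally, classically separated. The three capacity regions defined in \cite{WDW} are the unions of the regions given by $R_C\leq I(W;C)$ together with the following bounds.
\begin{enumerate}
\item Classical communication: $R_B\leq I(Z;B|W)$, over ensembles of pure states $\varphi_A^{wz}$.
\item Classical--quantum communication: $Q_B\leq I(R\rangle BW)$, over ensembles of pure states $\varphi_{RA}^w$.
\item Classical communication with unlimited entanglement between Alice and Bob: $R_B\leq I(R;B|W)$, over ensembles of pure states $\varphi_{RA}^w$.
\end{enumerate}
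\end{corollary}

\begin{proof}
Achievability follows from \cite[Theorems 1, 3, and 5]{WDW}, which hold for every broadcast channel, and from $I(W;C)\leq I(W;B)$. For the converses, each of these codes is a special case of ours.

In the first case, \eqref{eq:r3} gives $R_B\leq H(B|W)-H(F|WZ)$. Refining $Z$ so that the inputs on $A$ are pure can only lower $H(F|WZ)$, and makes it equal to $H(B|WZ)$.

In the second case, use \eqref{eq:r2} and $I(W;C)\leq I(WZ;C)$, and rename $WZ$ as $W$.

In the third case, give Alice a purification of the shared state. The derivations of \eqref{eq:r1} and \eqref{eq:r0} do not involve the amount of entanglement. They give $R_B\leq H(B|W)+H(B|FW)$, which equals $I(R;B|W)$ when $R$ purifies the average input for each $w$.
\end{proof}

\section{Classical capacity region of two opposed channels}\label{sec:prod}

\subsection{Definition of the capacity region with a common message}

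Consider a product $\cN^{(1)}_{A_1\to B_1C_1}\otimes\cN^{(2)}_{A_2\to B_2C_2}$, in which Bob receives $B_1B_2$ and Charlie receives $C_1C_2$. Alice encodes independent uniform messages $M_0,M_B,M_C$, of rates $R_0,R_B,R_C$, into arbitrary states on $A_1^nA_2^n$. Bob must decode $M_0M_B$ and Charlie must decode $M_0M_C$. The capacity region is the closure of the set of triples attainable with vanishing average error.

\subsection{Achievable rate region for an arbitrary product}

For $j=1,2$, choose an ensemble of pure states on $A_j$ with labels $W_j,Z_j$. Define
\begin{align*}
\alpha_B&\equiv I(W_1Z_1;B_1)+I(W_2;B_2),&\beta_B&\equiv I(Z_1;B_1|W_1),\\
\alpha_C&\equiv I(W_2Z_2;C_2)+I(W_1;C_1),&\beta_C&\equiv I(Z_2;C_2|W_2).
\end{align*}

\begin{proposition}\label{prop:prod}
For any two broadcast channels, a nonnegative triple lies in the capacity region if
\begin{equation}\label{eq:EG}
R_0+R_B\leq\alpha_B,\qquad R_0+R_C\leq\alpha_C,\qquad R_0+R_B+R_C\leq\min\{\alpha_B+\beta_C,\ \alpha_C+\beta_B\}.
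\end{equation}
\end{proposition}

\begin{proof}
Split off parts of $M_B$ and $M_C$ with rates $R_B'=(R_B-\beta_B)^+$ and $R_C'=(R_C-\beta_C)^+$. Encode them, together with $M_0$, in a sequence $(w_1^n,w_2^n)$, with $W_1$ and $W_2$ independent. Superpose the rest of $M_B$ as $z_1^n$ and, independently, the rest of $M_C$ as $z_2^n$. Averaged over the codewords $z_2^n$, Bob sees a superposition code as in Section~\ref{sec:dyn}. After an arbitrarily small reduction of the rates, he decodes both layers provided that $R_B-R_B'\leq\beta_B$ and $R_0+R_B+R_C'\leq\alpha_B$. Both conditions hold, by the choice of $R_B'$ and by \eqref{eq:EG}. The argument for Charlie is symmetric.
\end{proof}

\subsection{Classical capacity of two opposed $\sqrt3$-Hadamard channels}

\begin{theorem}\label{thm:product}
Let $\cN^{(1)}$ be isometric and $\sqrt3$-Hadamard, and let $\cN^{(2)}$ be so with the roles of Bob and Charlie exchanged. Then the capacity region of their product is the union of the regions \eqref{eq:EG}. The same holds if ``$\sqrt3$-Hadamard'' is replaced by ``classically separated and degradable.''
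\end{theorem}

If each component has positive coherent information to its stronger receiver, then both marginals of the product have positive quantum capacity. Neither is then a degraded version of the other.

\begin{proof}
Only the converse remains. In this proof, $B_j$ and $C_j$ initially denote blocks of $n$ outputs. Let $Y_1$ and $Y_2$ be the outcomes of the separating measurements on $B_1$ and $C_2$. Let $Z$ consist of the three messages and the label of a pure-state decomposition of the codeword. Define
\[
M=(M_0,M_C),\qquad W_1=(M_0,M_C,Y_2),\qquad W_2=(M_0,M_B,Y_1).
\]
Let $Z_1$ refine $(Z,Y_2)$ so that the conditional states of $A_1^n$ are pure. Let $Z_2$ refine $(Z,Y_1)$ in the same way for $A_2^n$. We thus have an ensemble for each component. Write $\alpha_B^{(n)},\beta_B^{(n)},\alpha_C^{(n)},\beta_C^{(n)}$ for the corresponding block quantities.

By Fano's inequality and \eqref{eq:chain} with $U=C_2$,
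\begin{align*}
n(R_0+R_C)-o(n)&\leq I(M;C_1C_2)\\
&\leq H(C_1)+H(C_2)-H(C_1|M)-H(C_2|MY_1)\leq\alpha_C^{(n)}.
\end{align*}
The last step holds because $W_1$ contains $M$, and $Z_2$ contains $M$ and $Y_1$.

For the sum rate, $B_2$ can be simulated from $C_2$. Hence
\begin{align}
n(R_0+R_B+R_C)-o(n)&\leq I(M;C_1C_2)+I(Z;B_1C_2|M)\nonumber\\
&=H(C_1C_2)+\big[H(B_1|C_2M)-H(C_1|C_2M)\big]-H(B_1C_2|Z).\label{eq:sum}
\end{align}
Dilate the degrading channel of the first component to an isometry $B_1\to C_1'G$. The bracket equals $H(G|C_1'C_2M)$. Measuring $C_2$ can only increase it, so it is at most
\[
H(G|C_1'Y_2M)=H(B_1|W_1)-H(C_1|W_1).
\]
For the last term of \eqref{eq:sum}, the output is pure given $Z$. Using \eqref{eq:chain} with $U=B_2$, we get
\begin{align*}
H(B_1C_2|Z)=H(C_1B_2|Z)&\geq H(C_1|Z)+H(B_2|ZY_1)\\
&\geq H(C_1|Z_1)+H(B_2|Z_2)=H(B_1|Z_1)+H(C_2|Z_2).
\end{align*}
Together with subadditivity of $H(C_1C_2)$, these bounds show that \eqref{eq:sum} is at most $\alpha_C^{(n)}+\beta_B^{(n)}$. The other two bounds in \eqref{eq:EG} follow by symmetry, with the same two ensembles.

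It remains to reduce each ensemble to one channel use. For the first component, the quantities that occur are
\[
H(C_1)-H(C_1|W_1),\qquad H(B_1|W_1)-H(C_1|W_1Z_1),\qquad H(B_1)-H(C_1|W_1Z_1).
\]
Lemma~\ref{lem:single} bounds all three by $n$ times their values for one ensemble on $A_1$. Refining that ensemble to pure states does not lower them, and turns them into $I(W_1;C_1)$, $I(Z_1;B_1|W_1)$, and $I(W_1Z_1;B_1)$. Treat the second component likewise. The Carath\'eodory argument of Theorem~\ref{thm:main} again gives compactness, so we may let $n\to\infty$.
\end{proof}

\section{Examples and limitations}\label{sec:ex}

All channels in this section are isometric, so they are determined by $\cN_C$ up to an isometry on $B$.

\subsection{Channels far from the Hadamard class}

Let $|A|=|C|=d$ and $\gamma=2-\sqrt3$, and take
\[
\cN_C(\rho)=\frac{\Tr(\rho)I-\gamma\rho^T}{d-\gamma}.
\]
Its Choi operator is proportional to $I-\gamma\,\mathrm{SWAP}$, whose eigenvalues have ratio $(1+\gamma)/(1-\gamma)=\sqrt3$. So the channel is $\sqrt3$-Hadamard. In the normalized Choi state, the swap has expectation $(1-\gamma d)/(d-\gamma)$, whereas its expectation in a separable state is nonnegative. Thus the channel is not Hadamard for $d\geq4$. In diamond norm, $\cN_C$ is at distance at least $(\gamma d-1)/(d-\gamma)$ from every entanglement-breaking channel, and this tends to $\gamma$ as $d\to\infty$.

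\subsection{Asymmetric cloning channels}

Let $\cN_C(\rho)=\lambda\rho+(1-\lambda)\Tr(\rho)I/d$ with $0\leq\lambda<1$. This is an asymmetric cloner in which Bob also holds the ancilla. It is Hadamard exactly when $\lambda/(1-\lambda)\leq1/d$. The following range is strictly larger for every $d\geq2$.

\begin{proposition}
This broadcast channel is classically separated and degradable if
\[
\frac{\lambda}{1-\lambda}\leq\sqrt{\frac{d+2}{2d(d+1)}}.
\]
\end{proposition}

\begin{proof}
Here $\lambda\leq1/2$. Flagging the two terms of $\cN_C$, Bob obtains the input with heralded probability $1-\lambda$. This gives degradability. It also lets him realize $M_\varphi=(1-\lambda)d\,p(\varphi)|\varphi\rangle\langle\varphi|$ and $M_\perp=\lambda I$, where $p$ is a finite weighted $3$-design. For traceless $O$, use the classical shadow estimator \cite{HKP}
\[
f_O(\varphi)=\frac{\lambda(d+1)}{1-\lambda}\langle\varphi|O|\varphi\rangle,\qquad f_O(\perp)=0.
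\]
The second Haar moment gives \eqref{eq:first}. For traceless $O_i,O_j$, the third moment gives
\[
\sum_y\overline{f_{O_i}(y)}f_{O_j}(y)M_y=g\big[\Tr(O_i^\dagger O_j)I+O_i^\dagger O_j+O_jO_i^\dagger\big],\qquad g\equiv\frac{\lambda^2(d+1)}{(1-\lambda)(d+2)}.
\]
With $X_{abc}=\sum_j(O_j)_{ab}\,\xi_j(c)$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}\langle\xi_i|O_jO_i^\dagger|\xi_j\rangle=\sum_{a,b,c}X_{abc}\overline{X_{cba}}\leq\sum_{i,j}\Tr(O_i^\dagger O_j)\langle\xi_i|\xi_j\rangle .
\]
Since $\cN_C^\dagger(O_i^\dagger O_j)=\lambda O_i^\dagger O_j+\frac{1-\lambda}d\Tr(O_i^\dagger O_j)I$, inequality \eqref{eq:second} holds if $g\leq\lambda$ and $2g\leq(1-\lambda)/d$. Both follow from the hypothesis, and Lemma~\ref{lem:est} applies.
\end{proof}

\subsection{Random isometries}

\begin{theorem}\label{thm:random}
Let $V_{A\to BC}$ be a Haar-random isometry.
\begin{enumerate}
\item Suppose that $V$ is real or complex and $|B|\geq54|A||C|$. Then $V$ is $\sqrt3$-Hadamard with probability tending to one as $|B|\to\infty$, uniformly in $|A|$ and $|C|$.
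\item There is a universal $c>0$ with the following property. If $V$ is real and $|C|^2\leq|A|\leq|B|\leq c|A||C|$, then with probability at least $1-3e^{-|A|/2}$ Charlie can achieve a rate above the Holevo information $\chi(\cN_C)$. In that case the formula of Theorem~\ref{thm:main} fails.
\end{enumerate}
\end{theorem}

The second part adapts known arguments for nonadditivity \cite{HaW,Has,ASW,Fuk}. We include it to show that the scale $|A||C|$ in the first part is correct.

\begin{proof}
Write $d=|A|$, $s=|B|$, and $k=|C|$. Realize $V$ as $GX$, where $G$ is an $sk\times d$ standard Gaussian matrix and $X=(G^\dagger G)^{-1/2}$.

\emph{Part 1.} The Choi operator of $\rho\mapsto\Tr_BG\rho G^\dagger$ is $\widetilde G\widetilde G^\dagger$, where $\widetilde G$ is $G$ reshaped into a $dk\times s$ matrix. If its spectrum lies in $[a,\kappa a]$, then $\cN_C$ is $\kappa$-flat with $P=akX^2$ and $\sigma=I/k$. Adding independent rows to $\widetilde G$ until there are $\lfloor s/54\rfloor$ can only increase the ratio of the extreme eigenvalues. By the Bai--Yin theorem \cite{BS}, the ratio for the enlarged matrix converges in probability to
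\[
\Big(\frac{\sqrt{54}+1}{\sqrt{54}-1}\Big)^2<1.73<\sqrt3 .
\]

\emph{Part 2.} Use natural logarithms, and put $t=d/(sk)$. We take $c\leq1/16$, which forces $k\geq16$. Except with probability $e^{-d/2}$, the least singular value of $G$ is at least $\sqrt{sk}-2\sqrt d\geq\sqrt{sk}/2$.

Fix real unit vectors $u,v$ and a real traceless matrix $O$ with $\|O\|_2=1$. Then $\langle Gu|I\otimes O|Gv\rangle$ is a centered Gaussian quadratic form, with Hilbert--Schmidt norm $\sqrt s$ and operator norm at most one. By the Hanson--Wright inequality \cite{RV}, its modulus exceeds $K_0\sqrt{sd}$ with probability at most $2e^{-c_0K_0d}$, for a universal $c_0>0$ and all $K_0\geq1$. There are $1/8$-nets for $u,v,O$ with at most $17^{3d}$ triples in total, and the supremum of a trilinear form is at most twice its maximum on these nets. Choose $K_0$ large and take a union bound, which then fails with probability at most $2e^{-d}$.

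Splitting a complex $O$ into real and imaginary parts, and using $\|X\|^2\leq4/(sk)$, we find a universal $K$ such that $\|\cN_C^\dagger(O)\|\leq\sqrt{Kt/k}\,\|O\|_2$ for all traceless $O$. Thus $k\Tr[\cN_C(\rho)^2]\leq1+Kt$ for every state $\rho$, and
\[
\chi(\cN_C)\leq\max_\rho D(\cN_C(\rho)\|I/k)\leq\ln(1+Kt)\leq Kt.
\]

Let $\omega=(\cN_C\otimes\cN_C)(\Phi_d)$, where $\Phi_d$ is the standard maximally entangled state. Since $V$ is real,
\[
\langle\Phi_k|\omega|\Phi_k\rangle\geq|\langle\Phi_{sk}|V\otimes V|\Phi_d\rangle|^2=t.
\]
The product of the marginals of $\omega$ has overlap at most $(1+K)/k^2$ with $\Phi_k$. The binary relative entropy of $p$ and $q$ is at least $p\ln(p/q)-p$, which increases with $p$ for $p\geq q$. Since $tk^2\geq1/c$, data processing gives, for a small enough universal $c$,
\[
I(C_1;C_2)_\omega\geq t\ln\frac{tk^2}{1+K}-t>2Kt\geq2\chi(\cN_C).
\]

Suppose that $\chi(\cN_C^{\otimes2})=2\chi(\cN_C)$, and let $\sigma$ be the average output of an optimal ensemble for $\cN_C$. The product ensemble is then optimal for two uses. Every output has relative entropy at most the Holevo information from an optimal average output \cite{SchW}, so $D(\omega\|\sigma\otimes\sigma)\leq2\chi(\cN_C)$. This contradicts $D(\omega\|\sigma\otimes\sigma)\geq I(C_1;C_2)_\omega$. Hence Charlie can achieve $\frac12\chi(\cN_C^{\otimes2})>\chi(\cN_C)$, which \eqref{eq:r0} excludes.
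\end{proof}

The channels in the first part are typically not Hadamard over a wide range. Aubrun, Szarek, and Ye \cite{ASY} prove that the normalized complex Wishart matrix $\widetilde G\widetilde G^\dagger$ on $\mathbb C^d\otimes\mathbb C^d$ is entangled with probability tending to one if $s\leq c'd^3$, for a universal $c'>0$. The Choi operator of $\cN_C$ differs from it by an invertible local operation. So for $|A|=|C|=d\to\infty$ and $54d^2\leq|B|\leq c'd^3$, a typical complex isometry is covered by our theorems and is not Hadamard.

Finally, $\sqrt3$ cannot be replaced by an arbitrary constant. Take $\cN_C$ from the second part and mix it with a small amount of the completely depolarizing channel. By continuity, the Holevo information remains strictly superadditive. The new Choi operator has full rank, so an isometric extension is $\kappa$-Hadamard for some finite $\kappa$ and violates the formula.

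\section{Conclusion}\label{sec:end}

The capacity formulas of \cite{WDW} extend from $1$-Hadamard to $\sqrt3$-Hadamard broadcast channels, as parts of a single four-dimensional region. In the isometric case, the classical formula extends further to products of two channels that favor opposite receivers. Both converses rest on a measurement of the stronger output that dominates the complementary output in relative entropy.

Several questions remain open. The supremum of the values of $\kappa$ for which Theorem~\ref{thm:main} holds is finite and at least $\sqrt3$, but we do not know it. We have not optimized the constant $54$, and we have shown that the scale $|A||C|$ is necessary only for real isometries with $|C|^2\leq|A|\leq|B|$. We also do not treat entanglement shared with Charlie, or quantum messages in the setting of Theorem~\ref{thm:product}.

\end{document}
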